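# Optimal and adaptive rates for shape restricted maximum likelihood regression with errors in all variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug and Wets proposed a bandwidth-free maximum likelihood estimate of a bounded, shape restricted regression function on $[0,1]^m$ from $\nu$ observations with errors in both regressor and response. We prove rates for it when the joint error density is proportional to $\exp(-s|z|^p)$, with $p$ known and $s$ unknown. For $0<p<2$ and monotone, Lipschitz or univariate unimodal functions, it attains the minimax rate $\nu^{-1/(3m+2p+1)}$ in mean graph distance, whatever the design. For $0<p<2$ and Lipschitz convex functions, maximum likelihood attains the minimax $L^1$ rate $\nu^{-2/(3m+2p+3)}$ if the true and the fitted design densities are required to be Lipschitz and bounded below. For normal errors the worst-case rate is logarithmic. Nevertheless, if the design has full support, the convex estimate recovers every piecewise affine convex function at the rate $\nu^{-1/2}$, up to a logarithmic factor, away from the kinks and the boundary.

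**Keywords.** errors in variables, shape restrictions, maximum likelihood, minimax rates, adaptation

**AMS classification.** 62G08, 62G20

## 1 Introduction

We observe the points
$$Z_i=(X_i,Y_i)=(U_i+V_i,\ \bar c(U_i)+W_i),\qquad i=1,\dots,\nu,$$
in $\mathbb R^d$, where $d=m+1$. The hidden regressors $U_i$ are drawn independently from an unknown design distribution $\bar\mu$ on $[0,1]^m$. The errors $(V_i,W_i)$ are i.i.d. and independent of the regressors. Of $\bar c$ we know only that it belongs to a family $\mathcal C$, such as the monotone or the convex functions.

Pflug and Wets [14] estimate $\bar c$ by maximizing the likelihood jointly over $\mathcal C$, the design and the scale of the errors. Their result is consistency in the graph topology. It leaves open how much accuracy is lost by doing without a bandwidth. We study this question for the spherical exponential power errors in their model.

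Write $\operatorname{gph}c$ for the closure of $\{(u,c(u)):u\in[0,1]^m\}$ and $|\cdot|$ for the Euclidean norm. We measure the error of a candidate $c$ at $u$ by
$$D_c(u)=\operatorname{dist}\big((u,\bar c(u)),\operatorname{gph}c\big),$$
and call $\int D_c\,d\bar\mu$ the *mean graph distance*. If $c$ is $L$-Lipschitz, then
$$D_c\le|c-\bar c|\le(1+L)D_c. \tag{1}$$

**Assumptions.**

(i) $\mathcal C$ is a family of Borel functions from $[0,1]^m$ to $[0,1]$, and $\bar c\in\mathcal C$.

(ii) $\mathcal C$ is *thin*. This means that, for some constant $A$, the graph of each $c\in\mathcal C$ lies in a closed connected set $\Gamma_c\subset[0,1]^d$ which can be covered by $At^{-m}$ balls of radius $t$, for every $t\in(0,1]$.

(iii) The errors have the density $h_{\bar s}$, where
$$h_s(z)=\exp\big(-s|z|^p+b(s)\big),\qquad b(s)=b(1)+\tfrac dp\log s .$$
The exponent $p\in(0,2]$ is known and $\bar s>0$ is unknown.

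Section 2 verifies (ii) for all four families considered in [14].

**The estimate.** Let $\pi_{\mu,c}$ be the law of $(U,c(U))$ for $U\sim\mu$, and put $f_{\mu,s,c}=h_s*\pi_{\mu,c}$. Let $\mathcal M^\nu$ consist of the measures $\frac1\nu\sum_{j=1}^\nu\delta_{u_j}$ with $u_j\in[0,1]^m$. An *ML-estimate* is any triple $(\hat\mu,\hat s,\hat c)$ at which
$$\sum_{i=1}^\nu\log f_{\mu,s,c}(Z_i),\qquad \mu\in\mathcal M^\nu,\ s>0,\ c\in\mathcal C, \tag{2}$$
comes within 1 of its supremum. This is the criterion of [14], except that we need no upper bound on $s$. The supremum is finite on the events appearing in our theorems. Where it is infinite, the estimate may be chosen arbitrarily.

We write $\hat f,\hat\pi$ for the fitted and $\bar f,\bar\pi$ for the true objects, and $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ for the Hellinger distance. Throughout, $\nu\ge3$ and $L\ge1$. Unless stated otherwise, constants $C$ depend only on $m,p,A,\bar s$ and, where it occurs, $L$.

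**Earlier work.** The standard method is the deconvolution kernel estimate of Fan and Truong [7]. For $m=1$, smoothness $\beta$, and a regressor error whose characteristic function decays like $|\xi|^{-\alpha}$, its rate with the best bandwidth is $\nu^{-\beta/(2\beta+2\alpha+1)}$. For normal errors its rate is logarithmic. Carroll, Delaigle and Hall [3] impose shape restrictions by tilting such estimates, which still requires a bandwidth. Logarithmic rates are also known for recovering a low-dimensional support under normal or unknown noise [9, 4].

In our model $\alpha=d+p$ when $p<2$. For $m=\beta=1$ the kernel rate is thus $\nu^{-1/(2p+7)}$, while we obtain $\nu^{-1/(2p+4)}$. This does not contradict the lower bounds of [7], which leave the conditional law of the response unspecified. The likelihood uses the joint error law and the fact that the hidden points lie on a graph.

Our proofs combine a Hellinger rate with an inversion inequality, a scheme familiar from mixture models [13, 8, 15]. Nearly parametric Hellinger rates for normal mixtures are due to Ghosal and van der Vaart [10]; see also [16]. The new ingredients are entropy and inversion bounds for measures on graphs which match without logarithmic loss, and a Lipschitz inversion inequality at piecewise affine functions. We know of no earlier rate for the estimate (2).

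We begin with the general rate. Convex regression is treated in Section 3, and optimality in Section 4.

**Theorem 1.** Assume (i)–(iii) with $0<p<2$, and put
$$\kappa=m+p+\tfrac12,\qquad r=\nu^{-1/(3m+2p+1)}.$$
For every design $\bar\mu$, with probability at least $1-C/\nu$, all ML-estimates satisfy
$$|\hat s-\bar s|\le Cr^\kappa,\qquad \bar\mu\{D_{\hat c}\ge t\}\le C(r/t)^\kappa\ \ (t>0),\qquad \int D_{\hat c}\,d\bar\mu\le Cr .$$
If, in addition, the functions in $\mathcal C$ are $L$-Lipschitz and $\bar\mu$ has a density at least $1/L$, then on the same event
$$\|\hat c-\bar c\|_{L^2(\bar\mu)}\le Cr,\qquad \sup|\hat c-\bar c|\le Cr^{2\kappa/(2\kappa+m)}.$$

The losses for $\hat c$ are bounded, so their expectations have the same orders.

**Proof.** By Basic Fact 3 in the Appendix, there is a fixed compact interval $S\subset(0,\infty)$ containing $\bar s$ such that, with the stated probability, $\hat s\in S$ and $H(\hat f,\bar f)\le Cr^\kappa$.

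The rest of the argument is deterministic. Take any two triples $(\mu,s,c)$ and $(\mu',s',c')$ with $s,s'\in S$ and $c,c'\in\mathcal C$. Denote the associated objects by $f,\pi$ and $f',\pi'$, and put $H=H(f,f')$. The densities are uniformly bounded, so $\|f-f'\|_2\le CH$.

Let $\alpha=d+p=\kappa+\frac12$, and let $\|g\|_{(\alpha)}$ be the $L^2$ Sobolev norm of order $\alpha$. Plancherel's formula and Basic Fact 1(b) give
$$\Big|\int g\,d\omega\Big|\le C\|g\|_{(\alpha)}\|h_{s'}*\omega\|_2 \tag{3}$$
for all $g\in C_c^\infty(\mathbb R^d)$ and all finite signed measures $\omega$.

For $B\subset\Gamma_c\cup\Gamma_{c'}$ and $0<t\le1$, let $B^t$ be the closed $t$-neighborhood of $B$. By (ii), $\operatorname{vol}B^t\le Ct$. Convolve the indicator of $B^{2t/3}$ with a standard mollifier of radius $t/3$. The resulting function $g_{B,t}$ takes values in $[0,1]$, equals 1 on $B^{t/3}$, and vanishes at distance $t$ or more from $B$. Moreover,
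$$\|g_{B,t}\|_{(\alpha)}\le Ct^{-\alpha}(\operatorname{vol}B^t)^{1/2}\le Ct^{-\kappa}. \tag{4}$$

We first compare the scales. With $\lambda$, $k$ and $\eta$ as in Basic Fact 1(c),
$$f'-f=h_{s'}*(\pi'-\lambda\pi-k*\pi).$$
Apply (3) to $g_{B,t}$ with $B=\Gamma_c\cup\Gamma_{c'}$. This function has integral 1 under both $\pi$ and $\pi'$, so
$$|1-\lambda|\le Ct^{-\kappa}H+|s-s'|\,\eta(Ct).$$
Now $|1-\lambda|\ge|s-s'|/C$, and $\eta(Ct)\to0$ as $t\to0$. A sufficiently small fixed $t$ therefore gives
$$|s-s'|\le CH. \tag{5}$$

Since $\|h_s-h_{s'}\|_2\le C|s-s'|$, it follows that $\|h_{s'}*(\pi-\pi')\|_2\le CH$. By (3),
$$\Big|\int g\,d(\pi-\pi')\Big|\le CH\|g\|_{(\alpha)}. \tag{6}$$
For $g=g_{B,t}$ with $B=\operatorname{gph}c'$, the left side is $\int(1-g)\,d\pi$. Hence
$$\pi\{z:\operatorname{dist}(z,\operatorname{gph}c')\ge t\}\le CHt^{-\kappa}. \tag{7}$$
For $t>1$ the left side of (7) is zero. As $\kappa>1$, (5) and (7) prove the first three assertions.

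Under the additional assumptions, take
$$B=\{z\in\operatorname{gph}\bar c:\operatorname{dist}(z,\operatorname{gph}\hat c)\ge t\}$$
and suppose that $B$ is not empty. Put $x=\int g_{B,t}\,d\bar\pi\ge\bar\pi(B)$. If a maximal $(2t/3)$-separated subset of $B$ has $n$ points, then $x\ge nt^m/C$ and $\operatorname{vol}B^t\le Cnt^d\le Ctx$. Since $g_{B,t}$ vanishes on $\operatorname{gph}\hat c$, (4) and (6) give $x\le Cr^\kappa t^{-\alpha}(tx)^{1/2}$. Thus
$$t^m/C\le x\le C(r/t)^{2\kappa}.$$
The upper bound, together with $2\kappa>2$ and (1), gives the $L^2$ rate. Comparing the two bounds shows that $t\le Cr^{2\kappa/(2\kappa+m)}$ whenever $B$ is not empty, which gives the uniform rate. □

## 2 Thin sets of candidate regression functions

We now check assumption (ii). All functions take values in $[0,1]$. For the $L$-Lipschitz functions one simply takes $\Gamma_c=\operatorname{gph}c$.

**Lemma 1.** The convex functions on $[0,1]^m$ form a thin family.

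**Proof.** Let $\Gamma_c$ be the boundary of the closure of $\{(u,y):c(u)\le y\le1\}$. It contains the graph. It is also the image of a fixed sphere surrounding $[0,1]^d$ under the metric projection onto this convex set, and that projection is 1-Lipschitz. □

**Lemma 2.** The functions on $[0,1]^m$ which are nondecreasing in each coordinate form a thin family.

**Proof.** Write $u<u'$ for strict inequality in every coordinate. Let $\Gamma_c$ consist of the points $(u,y)\in[0,1]^d$ such that $c(u')\le y$ for all $u'<u$ and $c(u')\ge y$ for all $u'>u$. This set is compact, and its fibre over $u$ is an interval containing $c(u)$. It is therefore connected.

If $(u,y)$ and $(u',y')$ belong to $\Gamma_c$ and $u<u'$, then $y\le c((u+u')/2)\le y'$. In a grid of half-open cubes of side $t$, every chain of cubes in the direction $(1,\dots,1,-1)$ thus has at most one member meeting $\Gamma_c$. At most $Ct^{-m}$ chains meet $[0,1]^d$. □

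**Lemma 3.** For $m=1$, the functions of total variation at most a fixed number $v$ form a thin family. In particular, so do the unimodal functions.

**Proof.** Filling in the jumps by vertical segments turns the graph into a curve of length at most $1+v$. For unimodal functions one may take $v=2$. □

## 3 Convex regression

With exactly observed regressors, univariate convex least squares adapts to piecewise affine functions, improving on its worst-case rate $\nu^{-2/5}$ [11, 5]. With normal errors in the regressors the worst-case rate is logarithmic, see Theorem 4(c). We show that adaptation to a nearly parametric rate still occurs, although the design and the error variance are unknown.

Let $\bar c=\max_j\ell_j$, with finitely many distinct affine functions $\ell_j$, none of them redundant on the cube. The open pieces of $\bar c$ are
$$E_j=\{u\in(0,1)^m:\ell_j(u)>\ell_i(u)\text{ for all }i\ne j\}.$$
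They are convex and nonempty, and their closures cover the cube.

**Theorem 2.** Let $\mathcal C$ be the family of all convex functions from $[0,1]^m$ to $[0,1]$, and assume (iii). Let $\bar c\in\mathcal C$ be piecewise affine, let $\bar\mu$ have support $[0,1]^m$, and let $K\subset\bigcup_jE_j$ be compact. With probability at least $1-C/\nu$, all ML-estimates satisfy
$$\sup_K|\hat c-\bar c|+\sup_{[0,1]^m}(\bar c-\hat c)_++|\hat s-\bar s|\le C\times
\begin{cases}\nu^{-1/2}(\log\nu)^{1+m/2},&p=2,\\ \nu^{-(m+p+1/2)/(3m+2p+1)},&p<2.\end{cases}$$
Here $C$ may also depend on $\bar c$, $\bar\mu$ and $K$.

The estimate is not told that $\bar c$ is piecewise affine. The proof uses two familiar devices: a product of affine forms describes a union of hyperplanes [18], and polynomials can be corrected for measurement error [6].

**Proof.** The polynomial $P(u,y)=\prod_j(y-\ell_j(u))$ vanishes on $\operatorname{gph}\bar c$. By Basic Fact 3 it suffices to prove
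$$\tau:=\sup_K|c-\bar c|+\sup(\bar c-c)_++|s-\bar s|+\int|P|\,d\pi_{\mu,c}\le C\,H(f_{\mu,s,c},\bar f) \tag{8}$$
for all designs $\mu$, all $s\in S$ and all $c\in\mathcal C$.

Suppose this fails. Then there are triples $(\mu_n,s_n,c_n)$ with $\tau_n>0$ and Hellinger distances $H_n=o(\tau_n)$. As $\tau_n$ is bounded, $H_n\to0$. We show that each of the four terms of $\tau_n$ is $o(\tau_n)$, passing to subsequences as needed.

The operator $\mathsf T_sF(z)=\int F(z+v)h_s(v)\,dv$ preserves the leading terms of a polynomial. It is therefore invertible on the polynomials of any fixed maximal degree, and it depends smoothly on $s$. All moments of our densities are uniformly bounded. So the Cauchy–Schwarz inequality gives, for each polynomial $F$,
$$\int F\,d\pi_n=\int(\mathsf T_{s_n}^{-1}F)f_n=\int\mathsf T_{\bar s}\mathsf T_{s_n}^{-1}F\,d\bar\pi+O(H_n). \tag{9}$$

We have $s_n\to\bar s$. For $p<2$ this follows from (5). For $p=2$, a limit point $(s',\pi')$ satisfies $h_{s'}*\pi'=h_{\bar s}*\bar\pi$. If $s'\ne\bar s$, one of the compactly supported measures $\pi',\bar\pi$ would have a nondegenerate normal factor, which is impossible.

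By (9), $\pi_n\to\bar\pi$ weakly, and hence $\mu_n\to\bar\mu$ weakly. The bounded convex functions $c_n$ converge locally uniformly in the open cube along a subsequence. Every point of $\operatorname{gph}\bar c$ lies in the support of $\bar\pi$, so it is a limit of points of $\operatorname{gph}c_n$. The limit function is therefore $\bar c$.

The signed measures $\omega_n=P\pi_n/\tau_n$ have total variation at most 1. Let $\omega$ be a weak limit. We claim that
$$\omega=0\qquad\text{and}\qquad s_n-\bar s=o(\tau_n). \tag{10}$$
For $p<2$ this follows from (5) and from (9) with $F=PG$, where $G$ is any polynomial.

For $p=2$ we have $\mathsf T_{\bar s}\mathsf T_{s_n}^{-1}=\exp(\delta_n\Delta)$, where $\Delta$ is the Laplacian and $\delta_n=1/(4\bar s)-1/(4s_n)\to0$. We may assume that the bounded sequence $\delta_n/\tau_n$ has a limit $\theta$. Then (9) gives
$$\int G\,d\omega=\theta\int\Delta(PG)\,d\bar\pi$$
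for all polynomials $G$. By expansion in a power series it also holds for $G=\sin(aP)$, $a>0$. For this choice the left side has modulus at most 1, while the right side equals $2a\theta\int|\nabla P|^2d\bar\pi$. The last integral is positive, because $\partial_yP>0$ on the graph over each $E_j$. Letting $a\to\infty$ gives $\theta=0$, and (10) follows.

We now use the shape restriction. The function $e_n=(c_n-\bar c)/\tau_n$ is at least $-1$ and is convex on the closure of each $E_j$. On $E_j$,
$$P(u,c_n(u))=\tau_ne_n(u)w_n(u),\qquad w_n=\prod_{i\ne j}(c_n-\ell_i),$$
and $w_n$ converges locally uniformly to $w=\prod_{i\ne j}(\ell_j-\ell_i)>0$.

We have $\int_{E_j}|e_nw_n|\,d\mu_n\le1$, and the $\mu_n$-mass of any fixed closed ball in $E_j$ is eventually bounded away from zero. Such a ball therefore contains points $u_n$ with $e_n(u_n)$ bounded. Take small balls around the vertices of a simplex surrounding a given point of $E_j$. Convexity then bounds $e_n$ from above near that point.

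Consequently a subsequence of $e_n$ converges locally uniformly on $E_j$ to a continuous function $e$. For $\psi\in C_c(E_j)$,
$$0=\int\psi(u)\,d\omega(u,y)=\int\psi\,e\,w\,d\bar\mu .$$
Since $\bar\mu$ has full support, $e=0$. Thus $\sup_K|c_n-\bar c|=o(\tau_n)$.

Next fix $u_0\in E_j$. For a small fixed $a>0$ and all $u$ in the closure of $E_j$, the points $u_1=u_0-a(u-u_0)$ stay in a compact subset of $E_j$. By convexity,
$$a\,e_n(u)\ge(1+a)e_n(u_0)-e_n(u_1),$$
and the right side tends to zero uniformly. Hence $M_n:=\sup(\bar c-c_n)_+=o(\tau_n)$.

Finally, $P(u,c_n(u))\ge0$ wherever $c_n(u)\ge\bar c(u)$. At all other points one factor has modulus at most $M_n$. Therefore
$$\int|P|\,d\pi_n\le\int P\,d\pi_n+CM_n=o(\tau_n)$$
by (10). Altogether $\tau_n=o(\tau_n)$, a contradiction. □

**Remark.** The fast rate is stable under perturbation. Suppose that the true function is any member of $\mathcal C$, and that the true density lies within Hellinger distance $\delta$ of the density of a fixed piecewise affine model as in Theorem 2. Applying (8) to both the truth and the estimate shows that the error on $K$ increases by at most $C\delta$.

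For $p<2$, convexity also improves the worst-case rate. To prove this we restrict the design. Let $\mathcal M_L$ be the family of distributions on $[0,1]^m$ whose density is $L$-Lipschitz and at least $1/L$.

**Theorem 3.** Let $\mathcal C$ be the family of $L$-Lipschitz convex functions from $[0,1]^m$ to $[0,1]$. Assume (iii) with $0<p<2$, $\bar c\in\mathcal C$ and $\bar\mu\in\mathcal M_L$. Replace $\mathcal M^\nu$ by $\mathcal M_L$ in (2). With probability at least $1-C/\nu$, all resulting estimates satisfy
$$\int_{[0,1]^m}|\hat c-\bar c|\,du\le C\nu^{-2/(3m+2p+3)}.$$

By Theorem 4(b) this is optimal in every dimension. In contrast, convex least squares with exact regressors is suboptimal for $m\ge5$ [12].

**Proof.** Put $t=\nu^{-1/(3m+2p+3)}$, which we may assume small. Basic Fact 3 gives $\hat s\in S$ and $H(\hat f,\bar f)\le Ct^{\kappa+1}$.

Extend $\bar c$ and $\hat c$ to convex $L$-Lipschitz functions on $\mathbb R^m$. Let a subscript $t$ denote convolution with a radial mollifier of radius $t$. For either function $c$, the nonnegative second difference $c(u+v)+c(u-v)-2c(u)$ has integral at most $2L|v|^2$ along each line parallel to $v$. Hence
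$$\int_{[0,1]^m}|c_t-c|\,du\le Ct^2. \tag{11}$$

Put $e=\hat c-\bar c$, $I=[t,1-t]^m$, $\psi=(1_I\operatorname{sign}e_t)_t$ and $g=g_{\operatorname{gph}\bar c,\,t}$. Consider
$$G(u,y)=(y-\bar c_t(u))\,\psi(u)\,g(u,y).$$
Its support has volume at most $Ct$, and $|\partial^\gamma G|\le C_\gamma t^{1-|\gamma|}$. Interpolation between integer orders gives $\|G\|_{(\alpha)}\le Ct^{3/2-\alpha}=Ct^{1-\kappa}$. By (6), $\int G\,d(\hat\pi-\bar\pi)=O(t^2)$. Both design densities are bounded, so (11) yields
$$\int e(u)\psi(u)\,g(u,\hat c(u))\,d\hat\mu(u)=O(t^2).$$

Let $D(u)$ be the distance from $(u,\hat c(u))$ to $\operatorname{gph}\bar c$. The factor $g$ equals 1 unless $D>t/3$, and $|e|\le(1+L)D$. By (7), $\int_{D>t/3}D\,d\hat\mu\le Ct^{\kappa+1}t^{1-\kappa}=Ct^2$. We may therefore omit $g$. With $w$ the density of $\hat\mu$, this means
$$\int_I\operatorname{sign}(e_t)\,(ew)_t\,du=O(t^2).$$
On $I$ we have $|(ew)_t-we_t|\le Lt\,|e|_t$. Using $w\ge1/L$ and (11), we obtain
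$$\int_I|e|\le Ct^2+Ct\int_{[0,1]^m}|e|.$$

The rest of the cube has volume at most $2mt$. It splits into at most $3^m$ parts, each of which is moved into $I$ by a translation of length at most $t\sqrt m$. Since $e$ is $2L$-Lipschitz, $\int_{[0,1]^m}|e|\le C\int_I|e|+Ct^2$. For small $t$ the last two inequalities give the assertion. □

## 4 Lower bounds

**Theorem 4.** Assume (iii), let $\bar\mu$ be uniform, and let $\bar\mu$ and $\bar s$ be known. All regression functions take values in $[0,1]$.

(a) Let $p<2$, and let $\mathcal C$ be the monotone, the $L$-Lipschitz or, for $m=1$, the unimodal functions. Every estimate $\tilde c$ with values in $\mathcal C$ satisfies
$$\sup_{\bar c\in\mathcal C}\mathbb E\int D_{\tilde c}\,du\ge C^{-1}\nu^{-1/(3m+2p+1)}.$$
In the Lipschitz case the same bound holds for the $L^1$ error of an arbitrary estimate.

(b) Let $p<2$. Over the $L$-Lipschitz convex functions, every estimate has maximal expected $L^1$ error at least $C^{-1}\nu^{-2/(3m+2p+3)}$.

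(c) Let $p=2$, and let $K$ be a ball in the cube. Over the $L$-Lipschitz convex functions, every estimate has maximal expected uniform error on $K$ at least $C_K^{-1}(\log\nu)^{-2-4/m}$.

**Proof.** We construct graphs which locally have the same moments of low order. Put $n=d+1$ and $N=2^{2n+1}$. Split $\{0,\dots,N-1\}$ into $I_0$ and $I_1$ according to the parity of the binary digit sum. Prouhet's classical identity says that
$$\sum_{i\in I_0}R(i)=\sum_{i\in I_1}R(i)\qquad\text{for all polynomials }R\text{ of degree at most }2n. \tag{12}$$
It holds because $\prod_{l=0}^{2n}(1-x^{2^l})$ has a zero of order $2n+1$ at 1.

Take a smooth function $\zeta\ge0$ with maximum 1 and support in $(0,1/N)\times(0,1)^{m-1}$. Put $\zeta_a(u)=\sum_{i\in I_a}\zeta(u_1-i/N,u_2,\dots,u_m)$ for $a=0,1$.

Divide $[0,1]^m$ into cubes $Q$ of side $t$ with lower corners $u_Q$. Let $\beta=1$ in (a) and $\beta=2$ in (b). For $\sigma=(\sigma_Q)$ with entries 0 or 1, define on $Q$
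$$c_\sigma(u)=q(u)+\theta t^\beta\zeta_{\sigma_Q}\Big(\frac{u-u_Q}t\Big),\qquad q(u)=\frac14+\frac1{8m}\sum_{l=1}^m(u_l+u_l^2).$$
For a small fixed $\theta>0$, all these functions are increasing and 1-Lipschitz with values in $[0,1]$. For $\beta=2$ they are also convex.

Let $\omega$ be the change in $\pi_{\bar\mu,c_\sigma}$ when one entry $\sigma_Q$ is switched. It is supported in a ball of radius $Ct$. If $F(u,y)$ is a polynomial of degree at most $n$, the effect of the $i$-th bump on $\int F\,d\pi$ is a polynomial in $i$ of degree at most $2n$. By (12), $\int F\,d\omega=0$. For general smooth $F$,
$$\Big|\int F\,d\omega\Big|\le Ct^\beta\int_Q\sup_y|\partial_yF(u,y)|\,du,$$
where $y$ ranges between the two graphs.

Decompose $h_{\bar s}=\sum_{j\ge0}h_j$ as in Basic Fact 1(a).

- If $2^{-j}<t$, the last inequality gives $|h_j*\omega|\le Ct^\beta2^{-j(m+p-1)}$, with support of volume at most $Ct^d$.
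- If $j\ge1$ and $2^{-j}\ge t$, we first subtract a Taylor polynomial of degree $n$. This gives $|h_j*\omega|\le Ct^{m+\beta+n}2^{j(n+1-p)}$, with support of volume at most $C2^{-jd}$.
- In the same way, $|h_0*\omega(z)|\le Ct^{m+\beta+n}(1+|z|)^{n+1}h^+(z)$, with $h^+$ as in (13).

Since $m+p>1$ and $n+1>p+d/2$, the $L^2$ norms of the terms with $j\ge1$ sum to at most $Ct^{m+p+\beta-1+d/2}$. These terms vanish outside $[-1,2]^d$, where the densities are bounded below. The term $j=0$ is controlled by (13). The $\chi^2$ divergence between neighboring hypotheses is therefore at most $Ct^{3m+2p+2\beta-1}$.

We can thus choose $t$ of order $\nu^{-1/(3m+2p+2\beta-1)}$, with $1/t$ an integer, so that the laws of the whole sample under neighboring hypotheses have total variation distance at most $1/2$.

The loss is a sum of integrals over the cubes $Q$. We claim that, for any admissible value of $\tilde c$, the integrals over $Q$ for $\sigma_Q=0$ and $\sigma_Q=1$ add up to at least $t^{m+\beta}/C$. For the $L^1$ loss this is the triangle inequality, and (1) covers the mean graph distance for Lipschitz $\tilde c$.

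Let $\tilde c$ be monotone or unimodal, and let $u^*\in Q$ be a point where a bump of $\zeta_0$ is maximal. Consider the balls of radius $\delta t$ around $u^*-4\delta t\mathbf 1$, $u^*$ and $u^*+4\delta t\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Suppose the two integrals add up to less than $\delta t$ times the volume of such a ball. Then $\operatorname{gph}\tilde c$ passes within distance less than $\delta t$ of the graph for $\sigma_Q=0$ over each outer ball, and of the graph for $\sigma_Q=1$ over the middle ball. This gives points $u^1<u^2<u^3$ with
$$\min\{\tilde c(u^1),\tilde c(u^3)\}-\tilde c(u^2)\ge(\theta-C\delta)t.$$
For small fixed $\delta$ this contradicts monotonicity and unimodality, which proves the claim.

Now average the risk over $\sigma$ and pair neighboring hypotheses, as in Assouad's lemma. The average is at least $\frac14t^{-m}t^{m+\beta}/C$. This proves (a) and (b).

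For (c), take $\beta=2$ and vary only the entries with $Q\subset K$. For small $t$ this gives at least $\exp(t^{-m}/C_K)$ convex functions at mutual uniform distance at least $\theta t^2$ on $K$. Take $t^{-m}$ to be a sufficiently large multiple of $(\log\nu)^{m+2}$. By Basic Fact 2(c), two of the corresponding densities are within Hellinger distance $\frac12\nu^{-1/2}$. Their product laws have total variation distance at most $1/2$. One of the two risks is therefore at least $\theta t^2/4$. □

## 5 Examples

Let $m=p=1$, so that the error density is proportional to $\exp(-s\sqrt{v^2+w^2})$ and $\alpha=3$. The table compares our bounds with the rates of [7] for this $\alpha$.

| Regression function | Loss | Maximum likelihood | Kernel rate |
|---|---|---|---|
| monotone or unimodal, any design | mean graph distance | $\nu^{-1/6}$, minimax | |
| Lipschitz, design density bounded below | $L^2(\bar\mu)$ | $\nu^{-1/6}$, minimax | $\nu^{-1/9}$ for $\beta=1$ |
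| the same | uniform | $\nu^{-5/36}$ | |
| Lipschitz convex, true and fitted design in $\mathcal M_L$ | $L^1$ | $\nu^{-1/4}$, minimax | $\nu^{-2/11}$ for $\beta=2$ |
| piecewise affine convex, design with full support | uniform on $K$ | $\nu^{-5/12}$ | |

For normal errors of unknown variance, take $\bar c(u)=|u-\frac12|$ and any design with support $[0,1]$. The convex ML-estimate converges at every $u\notin\{0,\frac12,1\}$ at the rate $\nu^{-1/2}(\log\nu)^{3/2}$.

Two questions remain open. We do not claim that the uniform rate in Theorem 1 is optimal, and we do not know whether Theorem 3 holds when the likelihood is maximized over $\mathcal M^\nu$.

## References

[1] M.Sh. Birman and M.Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sbornik* 2, 295–317.

[2] E.M. Bronshtein (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 393–398.

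[3] R.J. Carroll, A. Delaigle and P. Hall (2011). Testing and estimating shape-constrained nonparametric density and regression in the presence of measurement error. *J. Amer. Statist. Assoc.* 106, 191–202.

[4] J. Capitao-Miniconi, É. Gassiat and L. Lehéricy (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

[5] Y. Chen and J.A. Wellner (2016). On convex least squares estimation when the truth is linear. *Electron. J. Statist.* 10, 171–209.

[6] C.-L. Cheng and H. Schneeweiss (1998). Polynomial regression with errors in the variables. *J. Roy. Statist. Soc. B* 60, 189–199.

[7] J. Fan and Y.K. Truong (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–1925.

[8] F. Gao and A.W. van der Vaart (2016). Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. *Electron. J. Statist.* 10, 608–627.

[9] C.R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 941–963.

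[10] S. Ghosal and A.W. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 1233–1263.

[11] A. Guntuboyina and B. Sen (2015). Global risk bounds and adaptation in univariate convex regression. *Probab. Theory Related Fields* 163, 379–411.

[12] G. Kur, F. Gao, A. Guntuboyina and B. Sen (2024). Convex regression in multidimensions: suboptimality of least squares estimators. *Ann. Statist.* 52.

[13] X. Nguyen (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41, 370–400.

[14] G. Pflug and R.J-B Wets (2012). Shape restricted nonparametric regression with overall noisy measurements. Manuscript, February 2012.

[15] J. Rousseau and C. Scricciolo (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* 52.

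[16] S. Saha and A. Guntuboyina (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48, 738–762.

[17] A.W. van der Vaart and J.A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

[18] R. Vidal, Y. Ma and S. Sastry (2005). Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.* 27, 1945–1959.

[19] W.H. Wong and X. Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 339–362.

## Appendix

**Basic Facts about the error density and the likelihood.**

In Facts 1 and 2, $S\subset(0,\infty)$ is any compact interval, $s,s'\in S$, and constants may depend on $S$. Let $h^+(z)$ and $h^-(z)$ be the maximum and the minimum of $h_{\bar s}(z-v)$ over $v\in[0,1]^d$. Both are $\exp(-(\bar s+o(1))|z|^p)$ at infinity. Hence, for every $n$,
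$$\int(1+|z|)^n\,\frac{h^+(z)^2}{h^-(z)}\,dz<\infty. \tag{13}$$

**1. The error density.** Let $0<p<2$ and $\alpha=d+p$, and let $\phi_s$ be the characteristic function of $h_s$.

(a) There is a decomposition $h_s=\sum_{j\ge0}h_{s,j}$ into smooth functions with $|\partial^\gamma h_{s,0}(z)|\le C_\gamma(1+|z|)^{|\gamma|}h_s(z)$. For $j\ge1$, $h_{s,j}$ vanishes for $|z|>2^{-j}$, and
$$|\partial^\gamma h_{s,j}|+|\partial_s\partial^\gamma h_{s,j}|\le C_\gamma2^{j(|\gamma|-p)}.$$

(b) $C^{-1}(1+|\xi|)^{-\alpha}\le\phi_s(\xi)\le C(1+|\xi|)^{-\alpha}$.

(c) $h_s=h_{s'}*(\lambda\delta_0+k)$, with $\lambda=(s/s')^{\alpha/p}$ and $k\in L^1$. For all Borel sets $B$,
$$\int_B|k|\le|s-s'|\,\eta(\operatorname{vol}B),$$
where $\eta$ is nondecreasing, does not depend on $s,s'$, and tends to 0 at 0.

Proof: Let $\chi$ be a smooth cutoff, equal to 1 for $|z|\le1/2$ and to 0 for $|z|\ge1$. For $j\ge1$ take
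$$h_{s,j}(z)=(h_s(z)-h_s(0))\big(\chi(2^jz)-\chi(2^{j+1}z)\big).$$
Near zero, the derivatives of order $\gamma$ of $h_s-h_s(0)$ and of its $s$-derivative are $O(|z|^{p-|\gamma|})$. The remainder $h_{s,0}$ is constant near zero and equals $h_s$ for $|z|\ge1/2$. This proves (a).

Say that a smooth function of $\xi$ has *order* $a$ if its derivatives of order $\gamma$ are $O(|\xi|^{a-|\gamma|})$ at infinity. Write $e^{-|z|^p}=\chi(z)(1-|z|^p)+R(z)$. Cut $R$ as above into a Schwartz function and dyadic pieces. The Fourier transform of the $j$-th piece has derivatives bounded by
$$C_{\gamma,n}\,2^{-j(d+2p+|\gamma|)}(1+2^{-j}|\xi|)^{-n}$$
for every $n$. So the transform of $R$ has order $-\alpha-p$.

Away from zero, the distributional transform of $|z|^p$ is a nonzero multiple of $|\xi|^{-\alpha}$, because $0<p<2$. The transform of $(1-\chi)|z|^p$ decreases rapidly at infinity, with all its derivatives. Hence, for $|\xi|\ge1$, $\phi_1$ is a nonzero multiple of $|\xi|^{-\alpha}$ plus a function of order $-\alpha-p$.

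Moreover $\phi_1$ is smooth and positive. Indeed, $\exp(-x^{p/2})$ is completely monotone, so $h_1$ is a scale mixture of centered normal densities. Since $\phi_s(\xi)=\phi_1(s^{-1/p}\xi)$, (b) follows.

The same expansion shows that $\psi(\xi)=\alpha+\xi\cdot\nabla\log\phi_1(\xi)$ has order $-p$. Its dyadic piece at $|\xi|\asymp2^j$ is the transform of a function of $L^1$ norm $O(2^{-jp})$. Thus $\psi$ is the transform of some $k_0\in L^1$. We have
$$\partial_v\log\phi_v(\xi)=\frac{\alpha-\psi(v^{-1/p}\xi)}{pv}.$$
Integrating from $s'$ to $s$ gives the factorization in (c), with
$$k=\lambda\sum_{n\ge1}\frac{(-k_1)^{*n}}{n!},\qquad k_1(z)=\int_{s'}^sv^{d/p}k_0(v^{1/p}z)\,\frac{dv}{pv}.$$
So $k$ is the convolution of $k_1$ with a measure of total variation at most $C$. We may therefore take $\eta(x)=C\sup\{\int_B|k_0|:\operatorname{vol}B\le Cx\}$. □

**2. Entropy.** Let $\mathcal E(\varepsilon)$ be the logarithm of the least number of brackets of Hellinger width $\varepsilon$ covering the densities $f_{\mu,s,c}$ with $s\in S$ and $c\in\mathcal C$. For $0<\varepsilon\le1/2$ the following hold.

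(a) If $p<2$, $\mathcal C$ is thin and $\mu$ is arbitrary, then $\mathcal E(\varepsilon)\le C\varepsilon^{-m/\kappa}$.

(b) If $p<2$, $\mathcal C$ is as in Theorem 3 and $\mu\in\mathcal M_L$, then $\mathcal E(\varepsilon)\le C\varepsilon^{-m/(\kappa+1)}$.

(c) If $p=2$ and $\mu$ is arbitrary, then $\mathcal E(\varepsilon)\le C(\log1/\varepsilon)^{m+2}$.

Proof: (a) We distribute the accuracy over the scales, in the spirit of Birman and Solomjak [1]. Let $t=2^{-J}$ and $\varepsilon=t^\kappa$. It suffices to construct $\exp(Ct^{-m})$ brackets of width $C\varepsilon$.

For $j\ge1$, let $T_j$ be the union of the closed dyadic cubes $Q$ of side $2^{-j}$ whose concentric triple $3Q$ meets $\Gamma_c$. These sets decrease with $j$ and lie in $[-1,2]^d$. Each $T_j$ is a connected union of at most $C2^{jm}$ cubes, so $\operatorname{vol}T_j\le C2^{-j}$.

A connected union of $n$ cubes can be traced by a walk of at most $2n$ steps between touching cubes. Hence there are at most $\exp(Ct^{-m})$ possibilities for $(T_1,\dots,T_J)$. Fix one of them.

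Write $f=\sum_{j\ge0}g_j$, where $g_j=h_{s,j}*\pi$. For $j\ge1$ the function $g_j$ vanishes outside $T_{\min(j,J)}$. The number $M_j$ of dyadic cubes of side $2^{-j}$ in this set satisfies
$$M_j\le C2^{jm}\quad(j\le J),\qquad M_j\le C2^{Jm+(j-J)d}\quad(j>J).$$
For such a cube put $a_Q=\max_{|\gamma|\le8d}2^{-j|\gamma|}\sup_Q|\partial^\gamma g_j|$. By Fact 1(a), $a_Q\le C2^{-jp}\pi(3Q)$, so
$$\sum_Qa_Q\le C2^{-jp}. \tag{14}$$

To approximate $g_j$ uniformly within $\delta_j$, first specify the integers $N_Q=\lfloor a_Q/\delta_j\rfloor$. Their sum is at most $B_j=\lfloor C2^{-jp}/\delta_j\rfloor$, so there are at most $\binom{M_j+B_j}{B_j}$ choices. If $N_Q=0$, approximate by zero on $Q$. Otherwise the Kolmogorov–Tikhomirov theorem supplies a net on $Q$ of logarithmic size $CN_Q^{1/8}$.

For any $\vartheta\in[1/8,1)$, the resulting net for $g_j$ has logarithmic size at most
$$C_\vartheta M_j^{1-\vartheta}B_j^\vartheta. \tag{15}$$
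Here we used Hölder's inequality for $\sum N_Q^\vartheta$, the bound $\log\binom{M+B}B\le B\log(1+M/B)+M\log(1+B/M)$, and $\log(1+x)\le x^a/a$ for $0<a\le1$.

We choose the accuracies as follows.

- For $j=J-i\le J$, take $\delta_j=t^{m+p}2^{-i}$ and $\vartheta=1/8$. Then (15) is at most $Ct^{-m}2^{-i(7m-p-1)/8}$.
- For $j=J+i>J$, take $\delta_j=t^{m+p}2^{-ip/2}$. Then (15) is at most $C_\vartheta t^{-m}2^{i(d(1-\vartheta)-p\vartheta/2)}$. Take $\vartheta$ so close to 1 that the exponent is negative.

The logarithmic sizes sum to at most $Ct^{-m}$. The error in approximating $\sum_{j\ge1}g_j$ is bounded pointwise by the fixed function $\sum_j\delta_j1_{T_{\min(j,J)}}$. Its $L^2$ norm is at most $Ct^{m+p+1/2}=C\varepsilon$.

It remains to treat $g_0$, which has uniformly bounded derivatives of each order and equals $f$ outside $[-1,2]^d$. Take $R=C(\log1/\varepsilon)^{1/p}$. On $[-R,R]^d$ use a uniform $\varepsilon^3$-net. Its logarithmic size is at most $C_nR^d\varepsilon^{-3d/n}$, which is $O(t^{-m})$ for large fixed $n$. Outside this cube use the bracket $[0,Ce^{-|z|^p/C}]$, whose integral there is at most $\varepsilon^2$.

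On $[-1,2]^d$ all densities exceed a positive constant. We truncate the brackets from below at this constant there, and at zero elsewhere. The squared Hellinger width is then at most a constant times the squared $L^2$ width on $[-1,2]^d$, plus the $L^1$ width elsewhere. Both are $O(\varepsilon^2)$.

(b) By the theorems of Bronshtein and Kolmogorov–Tikhomirov, there is a set of $\exp(Ct^{-m})$ admissible triples $(\mu',s',c')$ which approximate $c$ uniformly within $t^2$, the design density uniformly within $t$, and $s$ within $t$. Fix such a triple. Repeat the construction with $\Gamma_c\cup\Gamma_{c'}$ and $g_j=h_{s,j}*\pi-h_{s',j}*\pi'$.

The design densities are bounded, and only a set of regressors of volume $C2^{-jm}$ contributes to $g_j$ at any point. So Fact 1(a) gives, for $j\ge1$,
$$a_Q\le C2^{-j(m+p)}(t+2^jt^2).$$
For $j\le J$ this improves (14) by a factor $t$, and we may multiply $\delta_j$ by $t$ at the same cost. The terms with $j>J$ vanish outside $T_J$ and sum to $O(t^{m+p+1})$ uniformly, so we approximate them by zero. Treat $g_0$ as before, now with $\varepsilon=t^{\kappa+1}$, and add $f_{\mu',s',c'}$ back. This gives $\exp(Ct^{-m})$ brackets of width $Ct^{\kappa+1}$.

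(c) We follow the Taylor expansion argument of [10]. Outside a ball of radius $C(\log1/\varepsilon)^{1/2}$, use the tail bracket above. Inside the ball, $s|z-v|^2\le C\log(1/\varepsilon)$ for $v\in[0,1]^d$. Expanding the exponential therefore approximates each density within $\varepsilon^3$ by a polynomial of degree $C\log(1/\varepsilon)$.

These polynomials are uniformly bounded on the ball and lie in a space of dimension $C(\log1/\varepsilon)^d$. So they have a uniform $\varepsilon^3$-net of logarithmic size $C(\log1/\varepsilon)^{d+1}$. The resulting brackets have $L^1$ width $O(\varepsilon^2)$ and hence Hellinger width $O(\varepsilon)$. □

**3. The likelihood.** Assume (i)–(iii). For the estimate (2) put
$$\varepsilon_\nu=\nu^{-\kappa/(2\kappa+m)}\quad(p<2),\qquad \varepsilon_\nu=\nu^{-1/2}(\log\nu)^{1+m/2}\quad(p=2).$$
In the setting of Theorem 3 put $\varepsilon_\nu=\nu^{-(\kappa+1)/(2\kappa+2+m)}$. There is a compact interval $S\subset(0,\infty)$, containing $\bar s$ and not depending on $\nu,\bar\mu,\bar c$, with the following property. With probability at least $1-C/\nu$, the supremum in (2) is finite, and all estimates satisfy $\hat s\in S$ and $H(\hat f,\bar f)\le C\varepsilon_\nu$.

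Proof: Let $\mu^*$ be the empirical measure of $\nu$ auxiliary independent draws from $\bar\mu$, and put $f^*=f_{\mu^*,\bar s,\bar c}$. By (13),
$$\mathbb E\int\frac{(f^*-\bar f)^2}{f^*}\le\frac1\nu\int\frac{(h^+)^2}{h^-}\le\frac C\nu.$$
Fix a realization $\mu^*\in\mathcal M^\nu$ with $\int\bar f^2/f^*\le1+C/\nu$. In the setting of Theorem 3 take $f^*=\bar f$. Then $\prod_i(\bar f/f^*)(Z_i)$ has bounded expectation. By Markov's inequality, with probability at least $1-C/\nu$,
$$\prod_i(f^*/\bar f)(Z_i)\ge1/\nu. \tag{16}$$
Since $h^-\le\bar f\le e^{b(\bar s)}$, the variables $\log\bar f(Z_i)$ have uniformly bounded second moments. Chebyshev's inequality and (16) give $\frac1\nu\sum_i\log f^*(Z_i)\ge-C$, with the same order of probability.

Choose a fixed $j$ so large that each possible set $T_j$ from the proof of Fact 2 has probability at most $1/4$ under $\bar f$. There are finitely many such sets. With probability at least $1-C/\nu$, none contains more than half of the observations. Points outside $T_j$ have distance at least $2^{-j}$ from $\Gamma_c$. Hence, for all $\mu,s,c$,
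$$\frac1\nu\sum_i\log f_{\mu,s,c}(Z_i)\le b(1)+\frac dp\log s-\frac s2\,2^{-jp}.$$
The right side is bounded above, and tends to $-\infty$ both as $s\to0$ and as $s\to\infty$. Thus the supremum is finite and $\hat s$ lies in a fixed compact interval $S$.

By (16), every estimate has $\prod_i(\hat f/\bar f)(Z_i)\ge1/(e\nu)$. Fact 2 shows that the entropy condition in the theorem of Wong and Shen holds for $\varepsilon=C\varepsilon_\nu$ with $C$ large. Since $\nu\varepsilon_\nu^2/\log\nu\to\infty$, that theorem gives the assertion for large $\nu$. Small $\nu$ are covered by enlarging $C$. □

**Theorem (Kolmogorov–Tikhomirov; Bronshtein).** On the unit cube of $\mathbb R^l$, the functions whose derivatives up to order $n$ are bounded by a fixed constant have a uniform $\varepsilon$-net of logarithmic size $C\varepsilon^{-l/n}$. For uniformly bounded and uniformly Lipschitz functions the bound is $C\varepsilon^{-l}$. If these are also convex, it is $C\varepsilon^{-l/2}$.

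(See [17], Theorem 2.7.1 and Corollary 2.7.10, and [2].)

**Theorem (Wong–Shen).** There are universal positive constants $c_1,\dots,c_4$ with the following property. Let $Z_1,\dots,Z_\nu$ be i.i.d. with density $\bar f$, and let $\mathcal F$ be a family of densities with Hellinger bracketing entropy $\mathcal E$. If
$$\int_{\varepsilon^2/2^8}^{\sqrt2\,\varepsilon}\mathcal E(x/c_3)^{1/2}\,dx\le c_4\sqrt\nu\,\varepsilon^2,$$
then, in outer probability,
$$\mathbb P\Big\{\sup_{f\in\mathcal F,\ H(f,\bar f)\ge\varepsilon}\ \prod_{i=1}^\nu\frac{f(Z_i)}{\bar f(Z_i)}\ge e^{-c_1\nu\varepsilon^2}\Big\}\le4e^{-c_2\nu\varepsilon^2}.$$

(See [19], Theorem 1.)
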